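\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\amp}{\mathcal A}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{How Small Can Homeostatic Chaos Be?\\ A Two-Thirds Law for Wilson-Cowan Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
A homeostatically regulated neural population can be chaotic while its firing rate stays close to the set point. Here, we ask how close. We study the Wilson-Cowan node with inhibitory plasticity of Nicola, Hellyer, Campbell and Clopath, with a logistic transfer function, a set point $p\le 1/2$, and a plasticity time constant $\tau_2\ge1$. The excitatory weight and time constant range over a compact set, and the remaining parameters are fixed. We prove that on every chaotic invariant set, the largest deviation of the firing rate from the set point is at least a constant times $\tau_2^{-2/3}$. The exponent is sharp. For every large $\tau_2$, an arc of parameters near an explicit critical point contains a Shilnikov homoclinic bifurcation, and a subset of positive length has strange attractors of this size. The proof uses no computer assistance. For large $\tau_2$, the same law holds for the strange attractors of strongly connected networks with constant row sums and real spectrum. For complex spectrum, an explicit inequality decides, apart from its borderline case, whether the small attractors remain attractors of the network.

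\section{Introduction}

Inhibitory synapses can hold the activity of an excitatory population near a target by strengthening when the activity is too high and weakening when it is too low \cite{vogels,hellyer}. Nicola et al.\ \cite{nicola} found numerically that this rule also generates chaos, even in a single Wilson-Cowan node \cite{wc}. Some of their attractors make only small excursions from the set point, and they observed that homeostasis then continues to work up to a tolerance.

How tight can this tolerance be? Chaos of arbitrarily small amplitude is known to occur near generic triple-zero and Hopf-zero singularities \cite{arneodo,ibanez,baldoma}. The homeostatic node is different: its equilibrium is unique and never has a zero eigenvalue \cite{nicola}. This suggests that its chaos has a minimum size. However, the determinant of the Jacobian is proportional to the rate of plasticity, and biological homeostasis is very slow. The question is therefore how the minimum size depends on the plasticity time constant $\tau_2$.

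In this work, we show that it is of order $\tau_2^{-2/3}$ as $\tau_2\to\infty$. We assume a logistic transfer function and a set point $p\le1/2$, and minimize over a compact range of the excitatory weight and time constant that surrounds an explicit critical point. Below this size, all recurrent motion is stationary or periodic. At this size, there are strange attractors which carry Sinai-Ruelle-Bowen (SRB) measures and attract a positive volume of initial conditions. We then extend the law to the strange attractors of strongly connected networks with constant row sums and real spectrum.

Later studies of this model addressed synchronization and delays \cite{nc,acr}, and their evidence for chaos is numerical. The closest rigorous results do not apply here. The Shilnikov orbits of \cite{ibanez,baldoma} arise from connections between two equilibria. Chiba \cite{chiba} obtained horseshoes in fast-slow systems with Bogdanov-Takens folds, but with a nonzero slow drift at the folds and a large return excursion. In our setting the drift vanishes at the fold, and the local dynamics are governed by
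\begin{equation}\label{jerk}
X'''+\alpha X''+\beta X'+\delta X=XX'.
\end{equation}
This family is well known from numerical work on minimal chaotic flows \cite{eichhorn}; the case $\beta=0$ is the differentiated form of Sprott's equation \cite{sprott}. We prove that (\ref{jerk}) has Shilnikov orbits and strange attractors for suitable $\alpha,\delta>0>\beta$. We know of no earlier analytical proof of this.

Several of our tools are borrowed. The shooting argument is in the tradition of Hastings' work on FitzHugh-Nagumo pulses \cite{hastings}, and the lower bound uses a cone argument due to Smith \cite{smith}. The route from a Shilnikov orbit to strange attractors through a nearly quadratic return map is classical \cite{shilnikov,mv,homburg}, and the SRB measures come from a theorem of Wang and Young \cite{wy}.

\section{Materials and Methods}

The single node of \cite{nicola} has excitatory activity $E$, inhibitory activity $I$, and a plastic inhibitory weight $W^I$:
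\begin{equation}\label{sn}
\tau_1E'=-E+\phi(W^EE-W^II),\qquad I'=-I+\phi(\theta E),\qquad \tau_2{W^I}'=I(E-p),
\end{equation}
where $\phi(x)=1/(1+e^{-ax})$. Throughout, we fix $a>0$, $\theta>0$ and $0<p\le1/2$, and all constants may depend on them. The free parameters are $\tau_1,W^E>0$ and $\eps=1/\tau_2\in(0,1]$. The equilibrium is
\[
\bar E=p,\qquad \bar I=\phi(\theta p),\qquad \bar W=\frac{W^Ep-\phi^{-1}(p)}{\bar I}>0 .
\]
The network equations are
\begin{equation}\label{net}
\begin{gathered}
\tau_1E_k'=-E_k+\phi\Big(W^E\sum_{j=1}^N L_{kj}E_j-W^I_kI_k\Big),\\
I_k'=-I_k+\phi(\theta E_k),\qquad \tau_2{W^I_k}'=I_k(E_k-p),
\end{gathered}
\end{equation}
where $L$ is always nonnegative and irreducible, with row sums equal to one. The synchronous solutions of (\ref{net}) obey (\ref{sn}).

The \emph{amplitude} of a compact invariant set $K$ is
\[
\amp(K)=\max_K|E-p|,
\]
with a further maximum over the nodes in a network. We call $K$ \emph{complex} if it contains a recurrent orbit that is neither an equilibrium nor periodic. A set of positive topological entropy is complex, by the variational principle and Poincar\'e recurrence. So is a quasiperiodic torus. We call $K$ a \emph{strange attractor} if it is the support of an ergodic probability measure such that
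\begin{itemize}
\item the measure has a positive Lyapunov exponent and is not carried by an equilibrium or a periodic orbit;
\item a positive volume of initial conditions converge to $K$ and have time averages given by the measure.
\end{itemize}
Strange attractors are complex.

Finally, we set
\[
c=\phi'(\phi^{-1}(p))=ap(1-p),\qquad
\kappa=\frac{p\theta\phi'(\theta p)}{\phi(\theta p)}=\frac{a\theta p}{1+e^{a\theta p}}<1,\qquad
\gamma=(1-p)\ln\frac{1-p}{p},
\]
and define the \emph{critical point} in the $(\tau_1,W^E)$ plane by
\begin{equation}\label{crit}
\tau_*=\frac{\kappa(1+\gamma)}{1-\kappa},\qquad W_*=\frac{1+\tau_*}{c}.
\end{equation}
We write $\ell$ for the distance from $(\tau_1,W^E)$ to $(\tau_*,W_*)$.

Section \ref{SN} treats the single node, Section \ref{DN} the reciprocally coupled pair, and Section \ref{FN} larger networks. The longer arguments are given in full in Supplementary Sections S1--S4.

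\section{Single Node Analysis}\label{SN}

\begin{theorem}\label{main}
Consider the node (\ref{sn}).

(a) For every compact $\mathcal P\subset(0,\infty)^2$ there is $c_1>0$ such that, if $(\tau_1,W^E)\in\mathcal P$ and $\tau_2\ge1$, every complex set satisfies
\begin{equation}\label{lower}
\amp(K)\ge c_1\Big(\tau_2^{-2/3}+\sqrt{\ell/\tau_2}\Big).
\end{equation}

(b) There is $c_2>0$ such that, for every sufficiently large $\tau_2$, the disc $\ell\le c_2\tau_2^{-1/3}$ contains an analytic arc with the following properties. At some point of the arc, the equilibrium is a saddle-focus with a Shilnikov homoclinic orbit. On a subset of the arc of positive length, the node has a strange attractor with
\[
\amp(K)\le c_2\tau_2^{-2/3}.
\]
\end{theorem}

Part (a) also locates the smallest chaos. Within $\mathcal P$, an amplitude of order $\tau_2^{-2/3}$ is possible only when $\ell=O(\tau_2^{-1/3})$.

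\subsection{Local Analysis}

We use the error signal of the plasticity rule as a coordinate:
\[
x=I(E-p),\qquad y=x',\qquad z=W^I-\bar W,
\]
where $x'$ is computed from (\ref{sn}) and does not involve $\eps$. At the equilibrium, $\partial_Ex=\bar I$, $\partial_Ix=0$ and $\partial_Iy=-c\bar I\bar W/\tau_1\neq0$, so these are analytic local coordinates. The node becomes
\begin{equation}\label{xyz}
x'=y,\qquad y'=-Ay-Bx-Dz+F(x,y,z),\qquad z'=\eps x,
\end{equation}
where $F=O(x^2+y^2+z^2)$ is analytic in the variables and parameters, including at $\eps=0$. With $b=c\bar W\theta\phi'(\theta p)=\kappa(cW^E+\gamma)$, linearization gives
\begin{equation}\label{AB}
\begin{gathered}
A=1+\frac{1-cW^E}{\tau_1},\qquad D=\frac{c\bar I^2}{\tau_1},\\
B=\frac{1-cW^E+b}{\tau_1}+\eps D=(1-\kappa)\Big(A-1+\frac{\tau_*}{\tau_1}\Big)+\eps D .
\end{gathered}
\end{equation}
Thus, at $\eps=0$, the coefficients $A$ and $B$ vanish together exactly at the critical point, and they are local coordinates on the parameter plane there.

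Let $q$ be the coefficient of $x^2$ in $F$ at the critical point with $\eps=0$. When $\eps=0$ there is a curve of equilibria
\[
I=\phi(\theta E),\qquad W^I=\Omega(E):=\frac{W^EE-\phi^{-1}(E)}{\phi(\theta E)} .
\]
Along it, $y=0$ and $Dz=F(x,0,z)$. Expanding this identity in $E-p$ yields $\Omega'(p)=0$ and $2q\bar I^2=D\Omega''(p)$. Moreover,
\[
\bar I\,\Omega''(p)=-(\phi^{-1})''(p)-\bar W\theta^2\phi''(\theta p)>0,
\]
because $p\le1/2$ and $\theta p>0$. Hence $q>0$.

For $h>0$, put $x=h^2X$, $y=h^3Y$, $z=h^4Z/D$, and use $ht$ as time. Then
\begin{equation}\label{XYZ}
X'=Y,\qquad Y'=-\alpha Y-\beta X-Z+\mathcal N,\qquad Z'=\delta X,
\end{equation}
where
\[
\alpha=\frac Ah,\qquad \beta=\frac B{h^2},\qquad \delta=\frac{\eps D}{h^3},\qquad
\mathcal N=h^{-4}F(h^2X,h^3Y,h^4Z/D).
\]
The characteristic polynomial is $\lambda^3+\alpha\lambda^2+\beta\lambda+\delta$. The term $\mathcal N$ extends analytically to $h=0$. At the critical point with $h=\eps=0$ it equals $qX^2$, and $2qX$ then solves (\ref{jerk}).

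\subsection{No Chaos Below the Two-Thirds Scale}\label{nochaos}

To prove Theorem \ref{main}(a), choose
\[
h=\max\{|A|,\,|B|^{1/2},\,(\eps D)^{1/3}\},
\]
so that $\max\{|\alpha|,|\beta|,\delta\}=1$. On $\mathcal P$, the scale $h$ is bounded, and (\ref{AB}) gives $\ell+\eps^{1/3}=O(h)$. It is thus enough to bound $\amp(K)/\sqrt{\eps h}$ from below.

Suppose that this ratio tends to zero along a sequence of parameters and complex sets. Then $\amp=\amp(K)\to0$, and
\begin{equation}\label{small}
R:=\amp/h^2=o(\sqrt\delta).
\end{equation}
We pass to a subsequence along which $\tau_1,W^E,\eps,h,\alpha,\beta,\delta$ all converge.

First, the amplitude controls the other variables. On $K$, the activity $I$ is a weighted average of past values of $\phi(\theta E)$, so $I=\bar I+O(\amp)$. Each unit time interval contains an instant with $|E'|\le2\amp$, at which the first equation of (\ref{sn}) gives $W^I=\bar W+O(\amp)$. Since $|{W^I}'|\le\amp$, this estimate holds at all times. Therefore
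\begin{equation}\label{near}
K\text{ lies within }O(\amp)\text{ of the equilibrium.}
\end{equation}
The same proof applies to the network (\ref{net}).

In the variables of (\ref{XYZ}), it follows that $\mathcal N=O(R^2)$ on $K$. So $X$, $Z'$ and $X''+\alpha X'+Z$ are all $O(R)$. Integrating the last expression by parts against translates of a fixed bump function gives $Z=O(R)$. Then $Y'+\alpha Y=O(R)$, and each unit interval contains an instant with $Y=O(R)$. Hence $(X,Y,Z)=O(R)$ on $K$, and $K$ shrinks to the origin in the rescaled variables too.

Suppose the limiting characteristic polynomial has a root off the imaginary axis. By the center manifold theorem with parameters, $K$ eventually lies in a locally invariant disc of dimension at most two. The Poincar\'e-Bendixson theorem then shows that $K$ is not complex.

Otherwise, all three roots lie on the imaginary axis, which forces $(\alpha,\beta,\delta)\to(0,1,0)$. In Section S1 we show that (\ref{small}) confines $K$ to a Lipschitz graph over a plane in this case, so that again $K$ is not complex. This contradiction proves Theorem \ref{main}(a).

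\subsection{A Shilnikov Orbit at the Two-Thirds Scale}\label{loop}

For the upper bound, we prescribe the eigenvalues of (\ref{XYZ}). Let $\nu=\eps^{1/3}$. Given $\Lambda\ge2$ and a small $\sigma$, we require
\begin{equation}\label{arc}
h=\nu\Big(\frac{D}{\Lambda(1+\sigma)}\Big)^{1/3},\qquad A=(\Lambda-2)h,\qquad B=(1+\sigma-2\Lambda)h^2 .
\end{equation}
For bounded $\Lambda$ and small $\nu$, the implicit function theorem determines $(\tau_1,W^E)$ as an analytic function of $(\Lambda,\sigma,\nu)$, with $\ell=O(\nu)$. System (\ref{XYZ}) then depends analytically on $(\Lambda,\sigma,\nu)$, and its characteristic polynomial is
\[
(\lambda+\Lambda)\big((\lambda-1)^2+\sigma\big).
\]
At $\nu=0$, the time-reversed variable $u(t)=-2qX(-t)$ satisfies
\begin{equation}\label{ueq}
(\partial_t-\Lambda)\big((\partial_t+1)^2+\sigma\big)u=-uu' .
\end{equation}
In reversed time, the origin has a one-dimensional unstable manifold, and we follow the branch that starts with $u>0$. Near a parameter value where this branch is homoclinic, let $\Delta(\Lambda,\sigma,\nu)$ be its signed displacement from the two-dimensional local stable manifold at a fixed late time. This \emph{splitting function} is analytic, because the equilibrium is hyperbolic. Its zeros give homoclinic orbits.

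Shooting at a saddle-focus is difficult because the returning orbit oscillates. We shoot instead at $\sigma=0$, the last value at which the eigenvalues are real.

\begin{proposition}\label{shoot}
There is $\Lambda_0>2$ for which the branch is homoclinic at $\sigma=\nu=0$. Moreover, $\Lambda_0$ is an isolated zero of $\Delta(\cdot,0,0)$ at which this function changes sign.
\end{proposition}

The proof is in Section S2. Choose a short closed interval in $(2,\infty)$ around $\Lambda_0$, so that $\Delta(\cdot,0,0)$ has opposite signs at its ends. Fix $\sigma=\omega^2>0$ small enough that these signs persist for all small $\nu\ge0$. For each such $\nu$, the function $\Delta(\cdot,\sigma,\nu)$ has a zero $\Lambda_1$ of finite order in the interval. There, (\ref{XYZ}) has a homoclinic orbit to a saddle-focus with eigenvalues
\[
-\Lambda_1,\qquad 1\pm i\omega,\qquad \Lambda_1>2 .
\]
Shilnikov's condition $\Lambda_1>1$ holds \cite{shilnikov}, and the divergence at the equilibrium is negative. The orbit lies in a ball whose radius is independent of $\nu$.

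For $\nu>0$, the arc in Theorem \ref{main}(b) is the image of our interval under (\ref{arc}). It is regularly embedded, since $\Lambda$ can be recovered analytically from the eigenvalues of (\ref{sn}).

\subsection{Strange Attractors Near the Homoclinic Orbit}

We do not know that the zero $\Lambda_1$ is simple. The following statement, proved in Section S3, does not require it.

\begin{proposition}\label{attr}
Let an analytic family of vector fields in $\mathbb R^3$, with parameter $\Lambda$, have an equilibrium with eigenvalues $-\Lambda$ and $1\pm i\omega$, where $\omega>0$ is fixed. Suppose there is a homoclinic orbit at $\Lambda_1>2$ whose splitting function is not identically zero. Then every neighbourhood of the homoclinic loop contains a strange attractor for a set of $\Lambda$ of positive measure, which can be taken arbitrarily close to $\Lambda_1$. The measure on the attractor is the suspension of an ergodic SRB measure of a return map, with nonzero Lyapunov exponents.
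\end{proposition}

We apply this to (\ref{XYZ}) for each small $\nu>0$. On the resulting attractors, $X$ is bounded independently of $\nu$, so
\[
|E-p|=h^2|X|/I=O(\tau_2^{-2/3}).
\]
This completes the proof of Theorem \ref{main}. The weight $W^I$ stays within $O(\tau_2^{-4/3})$ of $\bar W$, and in particular remains positive. Taking $\nu=0$ gives the Shilnikov orbit and the strange attractors of (\ref{jerk}) announced in the Introduction.

\section{The Dual-Node Case: Small Solutions Synchronize}\label{DN}

If the weights $W^I_k$ are frozen at $\bar W$, each eigenvalue $r$ of $L$ contributes the factor
\begin{equation}\label{Pr}
P_r(\lambda)=\tau_1\lambda^2+(\tau_1+1-rcW^E)\lambda+(1-rcW^E+b)
\end{equation}
to the characteristic polynomial of the network. The simple eigenvalue $r=1$ is the synchronous mode. The next lemma is proved in Section S4.

\begin{lemma}\label{sync}
Suppose that at some $(\tau_1,W^E)$, for every eigenvalue $r\ne1$ of $L$, both roots of $P_r$ have negative real part and $\re P_r(0)>0$. Then there is a neighbourhood of the equilibrium, the same for all nearby $(\tau_1,W^E)$ and all large $\tau_2$, in which every compact invariant set is synchronous. On such a set, all Lyapunov exponents transverse to the synchronous subspace are negative.
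\end{lemma}

For two reciprocally coupled nodes without self-coupling, the only transverse eigenvalue is $r=-1$. The coefficients of $P_{-1}$ are positive for all parameter values, so the lemma always applies. By (\ref{near}) and the compactness of $\mathcal P$, every compact invariant set of sufficiently small amplitude is synchronous once $\tau_2$ is large. Thus Theorem \ref{main}(a) holds for all complex sets of the dual node, for large $\tau_2$ and a possibly smaller $c_1$. Part (b) holds too, as a special case of the next section.

\section{The $N$-Node System with Normalized Coupling}\label{FN}

The relevant condition on the eigenvalues of $L$ is
\begin{equation}\label{cond}
(1+\tau_*)\,(1-\re r)\,|1-r|^2>\tau_*\,(\im r)^2 .
\end{equation}

\begin{theorem}\label{network}
Fix a nonnegative irreducible matrix $L$ with unit row sums, and let $\tau_2$ be sufficiently large.

(a) If every eigenvalue $r\neq1$ satisfies (\ref{cond}), then the synchronous copies of the attractors constructed for Theorem \ref{main}(b) are strange attractors of the network.

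(b) If some eigenvalue satisfies the opposite strict inequality, then for $(\tau_1,W^E)$ in a fixed neighbourhood of the critical point, the amplitudes of all strange attractors exceed a positive constant independent of $\tau_2$.

(c) If the spectrum of $L$ is real, then (a) applies. Moreover, every strange attractor with $(\tau_1,W^E)$ in a compact set $\mathcal P\subset(0,\infty)^2$ satisfies (\ref{lower}). Here $c_1$ and the threshold for $\tau_2$ depend on $L$ and $\mathcal P$.
\end{theorem}

\begin{proof}
At the critical point, $cW^E=1+\tau_*$ and $b=\tau_*$, so
\[
P_r(\lambda)=\tau_*(\lambda^2+g\lambda+g),\qquad g=\frac{(1+\tau_*)(1-r)}{\tau_*}.
\]
For $r\ne1$ we have $\re g>0$, since $|r|\le1$. By the Routh-Hurwitz criterion for complex coefficients, both roots have negative real part exactly when $|g|^2\re g>(\im g)^2$. This is (\ref{cond}). A root $i\varpi$ with real $\varpi$ would give $g=\varpi^2/(1+i\varpi)$, and hence equality. The opposite strict inequality therefore gives a root with positive real part.

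(a) Lemma \ref{sync} applies at the critical point. Extend the section of Proposition \ref{attr} in the directions transverse to synchrony. The SRB measure is invariant for the extended return map, and all its new exponents are negative. Its unstable manifolds are unchanged, so it is still an ergodic SRB measure with nonzero exponents. The Pugh-Shub theorem recalled in Section S3 gives a basin of positive volume in $\mathbb R^{3N}$. (This use of transverse exponents goes back to \cite{alexander}.)

(b) Suppose that at some $(\tau_1,W^E)$ one of the $P_r$ has a root with positive real part. Apply the center-stable manifold theorem with parameters at $\eps=0$. For nearby parameters, all forward orbits that stay in a fixed neighbourhood of the equilibrium lie in a manifold of positive codimension. By (\ref{near}), the basin of an invariant set of small amplitude lies in countably many preimages of this manifold, and has zero volume.

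(c) Every real $r<1$ satisfies (\ref{cond}). For the lower bound, it suffices to work near each point of $\mathcal P$. If all $P_r$ with $r\ne1$ have positive coefficients there, Lemma \ref{sync} and (\ref{near}) reduce the claim to Theorem \ref{main}(a). Otherwise, some $P_r$ with $r<1$ has a nonpositive coefficient. By (\ref{Pr}), $P_1$ then has a negative coefficient, and hence a root with positive real part. The argument for (b) excludes small attractors altogether.
\end{proof}

Part (c) covers every connected undirected weighted graph after row normalization, since $L$ is then similar to a symmetric matrix. For a directed ring of $N\ge3$ nodes, (\ref{cond}) reduces to
\[
\tan^2\frac\pi N>\frac{\tau_*}{2(1+\tau_*)} .
\]
With $a=5$, $p=0.2$ and $\theta=1$, this holds for $N\le7$ and fails strictly for $N\ge8$. Loss of synchrony in large rings was found at moderate $\tau_2$ in \cite{nc}, using a numerically computed master stability function, and was related to Hopf bifurcations in \cite{acr}.

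\section{Discussion}

Over a compact parameter range surrounding the critical point, the smallest chaos of the homeostatic node has amplitude of order $\tau_2^{-2/3}$. Slowing the plasticity therefore does not remove chaotic attractors. It allows them to approach the set point, at a rate that cannot be improved.

The mechanism is a double zero eigenvalue of the frozen $(E,I)$ system at the set point. The January 2018 version of \cite{nicola} argues that the frozen system never has complex eigenvalues, but this is not so in general. By (\ref{AB}), they are purely imaginary when $cW^E=1+\tau_1$ and $\tau_1<\tau_*$. Our existence proof uses only the form (\ref{xyz}), the conditions $D>0$ and $q\ne0$, and independent control of $A$ and $B$. It applies equally to other analytic systems of that form under slow integral feedback.

For $a=5$, $p=0.2$ and $\theta=1$, the critical point is $(\tau_*,W_*)\approx(0.78,2.22)$. This is near the point $(1,2.115)$ where chaos is reported in \cite{nicola}. However, our constants are not explicit, and we prove nothing about the existence of chaos at their value $\tau_2=5$. In fact, chaos cannot shrink to the set point on a compact parameter set where $\tau_1>\tau_*$. There, (\ref{AB}) shows that (\ref{xyz}) always has an eigenvalue off the imaginary axis, even at $\eps=0$. The center manifold argument of Section \ref{nochaos} then applies without rescaling, and gives a lower bound independent of $\tau_2$.

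The parameter sets that we construct have positive length but may be very thin. We also leave open whether the order $\tau_2^{-1/2}$ in (\ref{lower}) is attained for a fixed $\tau_1<\tau_*$, and what happens in networks with unequal row sums.

\section*{Supplementary Material}

\section*{S1: The Lower Bound When $(\alpha,\beta,\delta)\to(0,1,0)$}

We continue the argument of Section \ref{nochaos}. All estimates are uniform along the sequence.

For each small frozen $Z$, the $(X,Y)$ equations have an equilibrium near the origin with eigenvalues $\lambda(Z),\overline{\lambda(Z)}$ close to $\pm i$. No quadratic term is resonant. So there is a complex coordinate $\zeta$, depending smoothly on $Z$ and the parameters, in which the frozen system reads $\zeta'=\lambda(Z)\zeta+O(|\zeta|^3)$.

Restoring $Z'=\delta X$ adds a vector field that vanishes at the origin and is $O(\delta)$ in $C^2$. The limiting eigenvalues $i,-i,0$ are distinct, so a linear change of variables $\mathrm{Id}+O(\delta)$ diagonalizes the full linear part. Keeping the names of the variables, we obtain
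\begin{align*}
\zeta'&=\lambda_0\zeta+(\lambda(Z)-\lambda(0))\zeta+O(|\zeta|^3)+\delta\,O_2,\\
Z'&=-\delta_0Z+\delta\,O_2 .
\end{align*}
Here $O_2$ denotes functions bounded in $C^2$ that vanish at the origin together with their first derivatives. The product of the eigenvalues gives $\delta_0=\delta/|\lambda_0|^2\sim\delta$.

On $K$ we have $(\zeta,Z)=O(R)$. Integrating the second equation from $t=-\infty$ improves this to $Z=O(R^2)$. For two solutions in $K$, put
\[
\hat\zeta=\zeta_1-\zeta_2,\qquad \hat Z=(Z_1-Z_2)/\sqrt\delta .
\]
The mean value theorem on a convex set $\{|\zeta|\le CR,\ |Z|\le CR^2\}$ containing $K$ gives
\begin{align*}
\hat\zeta'&=\lambda_0\hat\zeta+O(R^2+\delta R)|\hat\zeta|+O(R\sqrt\delta)|\hat Z|,\\
\hat Z'&=-\delta_0\hat Z+O(R\sqrt\delta)|\hat\zeta|+O(\delta R)|\hat Z| .
\end{align*}
By (\ref{small}), all four error coefficients are $o(\delta)$.

If $\re\lambda_0\le-\delta_0/2$, then $|\hat\zeta|^2+\hat Z^2$ decays at a uniform exponential rate. Since it is bounded on the whole time axis, it vanishes, and $K$ is a point.

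If $\re\lambda_0>-\delta_0/2$, then $V=|\hat\zeta|^2-\hat Z^2$ satisfies
\[
V'+\tfrac32\delta_0V\ge\big(\tfrac12\delta_0-o(\delta)\big)\big(|\hat\zeta|^2+\hat Z^2\big)\ge0 .
\]
Thus $e^{3\delta_0t/2}V$ is nondecreasing and tends to zero as $t\to-\infty$, so $V\ge0$. This means that $Z$ is a Lipschitz function of $\zeta$ on $K$. Extend that function to the plane and substitute it in the equation for $\zeta$. The flow on $K$ is then conjugate to the restriction of a Lipschitz planar flow. By the Poincar\'e-Bendixson theorem, $K$ is not complex. \qed

\section*{S2: The Shooting Argument}

We prove Proposition \ref{shoot}. Let $\Lambda\ge2$ and $k=2\Lambda-1$. At $\sigma=0$, equation (\ref{ueq}) is
\begin{equation}\label{u3}
u'''=(\Lambda-2)u''+(k-u)u'+\Lambda u .
\end{equation}
Let $u$ be the solution with $e^{-\Lambda t}u\to1$ as $t\to-\infty$. One integration gives
\begin{equation}\label{u2}
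u''=(\Lambda-2)u'+ku-\tfrac12u^2+J,\qquad J=\Lambda\int_{-\infty}^tu .
\end{equation}
As long as $u$ is bounded, (\ref{u3}) is a linear equation with bounded coefficients. The solution then continues, and its derivatives are bounded by interpolation. Define
\[
Q=\{u>0,\ u'>0\},\qquad \mathcal C^\pm=\{\pm u>0,\ \pm u'>0,\ \pm u''>0\}.
\]
By (\ref{u3}), the cone $\mathcal C^-$ is forward invariant, and an orbit cannot leave $\mathcal C^+$ while $u<k$.

\subsection*{Step 1: The first maximum}

We show that $w=u'$ has a first zero $t_0$, and that $u''(t_0)<0$. All estimates in this step are on the initial interval where $w>0$.

There, $(\partial_t+1)^2(w-\Lambda u)=-uw<0$. Integrating twice from $-\infty$ gives $w<\Lambda u$, and hence $J>u$. So $w'\ge2\Lambda u-u^2/2$ by (\ref{u2}), and
\begin{equation}\label{wlow}
w^2\ge2\Lambda u^2-u^3/3 .
\end{equation}
In particular, $w\ge u$ while $u\le4\Lambda$. Thus $u$ reaches $4\Lambda$ at a time $t_1$, with $w(t_1)\ge4\Lambda$.

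Consider
\[
\mathcal E=\tfrac12w'^2+\tfrac12(u-k)w^2-\Lambda uw,\qquad
\mathcal E'=(\Lambda-2)w'^2+w^2\big(\tfrac12w-\Lambda\big).
\]
Using $w^2/2-\Lambda w\ge w^2/4-\Lambda^2$ and (\ref{wlow}), we find
\[
\mathcal E(t_1)\ge\int_0^{4\Lambda}\big(\tfrac14w^2-\Lambda^2\big)\,du\ge\tfrac{16}3\Lambda^4-4\Lambda^3>3\Lambda^4 .
\]

If $w>2\Lambda$ for all later times, then $u\to\infty$ and $dJ/du<u/2$. Equation (\ref{u2}) and $w<\Lambda u$ would give $w\,dw/du\le-u^2/4+O(u)$, making $w^2$ negative. So there is a first time $t_2>t_1$ with $w=2\Lambda$. At that time, $w'\le0$ and $\mathcal E>3\Lambda^4$.

While $0\le w\le2\Lambda$, we have
\[
\tfrac12w'^2=\mathcal E+\tfrac12kw^2+uw\big(\Lambda-\tfrac12w\big)\ge\mathcal E,\qquad \mathcal E'\ge-4\Lambda^3 .
\]
After $t_2$, therefore, $w'\le-2\Lambda^2$ for as long as $w\ge0$ and $\mathcal E\ge2\Lambda^4$. This lasts at most $1/\Lambda$ time units, during which $\mathcal E$ loses at most $4\Lambda^2\le\Lambda^4$. Hence $w$ reaches zero first, with $w'<0$. It follows that $t_0$ depends continuously on $\Lambda$.

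\subsection*{Step 2: An orbit that meets $\overline Q$ after $t_0$ enters $\mathcal C^+$}

Let $t_3>t_0$ be the first meeting time. By analyticity, $u$ and $u'$ have constant nonzero signs just before $t_3$.

Suppose $u>0$ just before $t_3$. Then $u'<0$ there, so $u'(t_3)=0$, while $u(t_3)\ge0$ and $u''(t_3)\ge0$. The last two cannot both vanish, as the orbit is not the equilibrium. By (\ref{u3}), the orbit enters $\mathcal C^+$ immediately.

Suppose $u<0$ just before $t_3$, so that $u(t_3)=0$. Let $t_m$ be the last zero of $u'$ before $t_3$. Then $u(t_m)<0$, and $uu'<0$ on $(t_m,t_3)$. Put $f=u'+u$ and $v=f'+f$. On this interval $v'=\Lambda v-uu'\ge\Lambda v$, so $v(t)\le v(t_3)e^{-\Lambda(t_3-t)}$. Since $f(t_m)<0$,
\[
0\le u'(t_3)=f(t_3)<\int_{t_m}^{t_3}e^{t-t_3}v(t)\,dt\le v(t_3)\int_{t_m}^{t_3}e^{-(\Lambda+1)(t_3-t)}dt .
\]
Hence $v(t_3)>0$ and $u'(t_3)<v(t_3)/3$. Consequently $u''(t_3)=v(t_3)-2u'(t_3)>0$, and again the orbit enters $\mathcal C^+$ immediately.

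\subsection*{Step 3: The two shooting sets}

Let $S^+$ be the set of $\Lambda\ge2$ for which the orbit meets $Q$ after $t_0$. Let $S^-$ be the set for which it enters $\mathcal C^-$ without meeting $\overline Q$ after $t_0$. These sets are disjoint, and by Step 1 they are open in $[2,\infty)$. We claim that the orbit is homoclinic when $\Lambda$ lies in neither.

By Step 2, such an orbit avoids both $\overline Q$ and $\mathcal C^-$ after $t_0$. At any later zero of $u'$ we must have $u<0$. We must also have $u''>0$, since otherwise (\ref{u3}) sends the orbit into $\mathcal C^-$. So there is at most one such zero.

If there is one, $u$ afterwards increases and stays negative. If there is none, $u$ decreases. It cannot tend to $-\infty$, because (\ref{u2}) would then give $u''\to-\infty$ and the orbit would enter $\mathcal C^-$. In both cases, $u$ is bounded and eventually monotone. Its time translates converge in $C^2$ to a constant solution of (\ref{u3}), which must be zero. This proves the claim.

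\subsection*{Step 4: Both sets are nonempty}

The function $H=\frac12u'^2-\frac12ku^2+\frac16u^3-Ju$ satisfies
\[
H'=(\Lambda-2)u'^2-\Lambda u^2 .
\]
At $\Lambda=2$, it is negative and decreasing along the orbit. Since $H\ge0$ wherever $u=0$, the orbit keeps $u>0$, so $2\notin S^-$. The orbit is not homoclinic either, since that would force $J\to0$ by (\ref{u2}), and then $H\to0$. By Step 3, $2\in S^+$.

For large $\Lambda$, put $U(t)=\Lambda^{-2}u(t/\Lambda)$ and shift time so that $U\sim e^t$ at $-\infty$. Then
\[
(\partial_t-1)(\partial_t+\Lambda^{-1})^2U=-UU' .
\]
This strong unstable orbit depends continuously on $\Lambda^{-1}$, including at $\Lambda^{-1}=0$, where $U''=U'-U^2/2$. In the limit, $(U'-U)'=-U^2/2$, so $U'<U$. While $U'>0$, it follows that $U'^2<U^2-U^3/3$, and so $U<3$. The identity $(U'-U)'=-U^2/2$ then forces $U'$ to vanish in finite time. At that time $U''<0$. Afterwards $U'$ and $U''$ stay negative, so the orbit enters $\mathcal C^-$. This behaviour persists for small $\Lambda^{-1}$. Hence all large $\Lambda$ belong to $S^-$.

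\subsection*{Step 5: The sign change}

Let $\Lambda_0=\sup S^+\in(2,\infty)$. It belongs to neither open set, so its orbit is homoclinic and avoids $\overline Q$ after $t_0$.

Take a small ball about the origin in which $|u|<k$. The two unstable branches are tangent to $\pm(1,\Lambda,\Lambda^2)$. So an orbit starting close enough to the origin either lies on the local stable manifold and stays in the ball, or enters $\mathcal C^+$ or $\mathcal C^-$ before leaving the ball, according to its side of that manifold. Define $\Delta$ at a time $t_4$ when the homoclinic orbit is this close, and let it be positive on the side of $\mathcal C^+$.

For $\Lambda$ near $\Lambda_0$, we claim that $\Delta>0$ if and only if $\Lambda\in S^+$. The forward implication is immediate. Conversely, let $\Lambda\in S^+$ and $\Delta\le0$. By continuity the orbit avoids $\overline Q$ on $(t_0,t_4]$. By Step 2 it enters $\mathcal C^+$ after $t_4$, necessarily before any entry into $\mathcal C^-$, and hence while still in the ball. It then remains in $\mathcal C^+$, with $u$ growing, until it leaves the ball. This contradicts $\Delta\le0$.

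Thus $\Delta\le0$ to the right of $\Lambda_0$, while $\Delta>0$ at points accumulating on $\Lambda_0$ from the left. By analyticity, $\Lambda_0$ is an isolated zero at which $\Delta$ changes sign. \qed

\section*{S3: The Return Map Near the Homoclinic Orbit}

We prove Proposition \ref{attr}. An SRB measure is an invariant probability measure with a positive Lyapunov exponent almost everywhere and absolutely continuous conditional measures on unstable manifolds. We use three published results.

\emph{Normal forms} \cite{iy}. Near a hyperbolic equilibrium, a smooth family of vector fields is conjugate to a polynomial family whose nonlinear terms are resonant at the central parameter value. The conjugacy can be given any prescribed finite smoothness, jointly in the variables and parameters.

\emph{The Wang-Young theorem} \cite{wy}, in a special case. Let $\mathcal R=\mathcal I\times[-\eta_0,\eta_0]$, where $\mathcal I$ is a compact interval, and let $F_\mu(\xi,\eta)$ be a smooth family of maps from $\mathcal R$ to the interior of $\mathcal I$. Suppose that $F_{\mu_*}(\cdot,0)$ has negative Schwarzian derivative, only repelling periodic orbits, and a single critical point, which is nondegenerate and is eventually mapped to a fixed point. Suppose that this last coincidence is broken at nonzero speed as $\mu$ varies, and that $\partial_\eta F_{\mu_*}\ne0$ at the critical point. Consider a family of embeddings $\mathcal R\to\mathcal R$, each with Jacobian varying by at most a factor of two. If the family is sufficiently close to $(F_\mu,0)$ in $C^3$, jointly in $(\xi,\eta,\mu)$, then it has an SRB measure for a set of $\mu$ of positive measure.

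\emph{The Pugh-Shub theorem} \cite{ps}. For a compactly supported ergodic SRB measure of a $C^2$ diffeomorphism with nonzero exponents, the stable manifolds of typical points fill a set of positive volume. Points of this set converge to the support and have time averages given by the measure.

\subsection*{The local and global maps}

Below, ``smooth'' means of a sufficiently high finite class. The normal form, followed by a change of time, gives coordinates $(\zeta,s)\in\mathbb C\times\mathbb R$ with
\[
\zeta'=\zeta\big(1+i\omega+i\Phi_1(U)\big),\qquad s'=s\big(-\Lambda+\Phi_2(U)\big).
\]
If $\Lambda_1$ is irrational, then $\Phi_1=\Phi_2=0$. Otherwise $\Lambda_1=2j/l$ with coprime $j>l\ge1$, we have $U=|\zeta|^{2j}s^l$, and $\Phi_1,\Phi_2$ are real, smooth in $(U,\Lambda)$, and zero at $U=0$. After scaling, the chart contains $\{|\zeta|\le1,\ |s|\le1\}$, and the loop enters through $(\zeta,s)=(0,1)$.

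An orbit starting at $(\zeta,1)$ reaches the cylinder $|\zeta|=1$ after time $T=-\ln|\zeta|$. In the resonant case, $U(0)=e^{-2jT}\le e^{-4T}$ and $U'=U(2j-l\Lambda+l\Phi_2(U))$, where $2j-l\Lambda$ is near zero. So $U$ and its derivatives in $(t,T,\Lambda)$, up to any fixed order, are $O(e^{-7T/2})$ during the passage. In either case, the exit point $(e^{i\bar\psi},\bar s)$ is given by
\begin{equation}\label{loc}
\bar\psi=\im\big[(1-i\omega)\log\zeta\big]+R_1 \pmod{2\pi},\qquad \bar s=|\zeta|^\Lambda e^{R_2},
\end{equation}
where $R_1,R_2$ are functions of $(T,\Lambda)$ that are $O(e^{-3T})$ together with their derivatives.

The flow along the loop defines a local diffeomorphism $\zeta=G(\psi,s,\Lambda)$ from the cylinder back to the plane $s=1$. By a $\Lambda$-dependent rotation of $\zeta$, we arrange that $\psi=0$ gives the point of the curve $G(\cdot,0,\Lambda)$ nearest to the origin. Then
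\[
G=g(\Lambda)\big[\,i\,d(\Lambda)+\psi+\psi^2G_1+sG_2\big],
\]
where $g\ne0$, $d$ is real, $G_1$ and $G_2$ are smooth, and $\im G_2\neq0$.

Both $d$ and the splitting function measure the separation of the same invariant manifolds, so they differ by a smooth nonvanishing factor. Thus $d$ has a zero of finite order $m$ at $\Lambda_1$. For $\Lambda>\Lambda_1$, the difference $\Lambda-\Lambda_1$ is therefore a smooth function of $|d|^{1/m}$. We use $\rho=-\ln|d|\to\infty$ as the parameter.

\subsection*{Rescaling to a quadratic map}

Put $\Gamma_*=i-1/\omega$ and $s_0=|g\,d\,\Gamma_*|^\Lambda$, and introduce $(\xi,\eta)$ by
\[
\psi=-d/\omega+d^2\xi,\qquad s=s_0+d^3\eta .
\]
Because $\Lambda_1>2$, the quantities $d$, $\Lambda-\Lambda_1$ and $s_0/d^2$ tend to zero together with their $\rho$-derivatives. The error estimates that follow therefore hold with three derivatives in $(\xi,\eta,\rho)$, for bounded $(\xi,\eta)$.

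We have $G=g\,d\,\Gamma$, where
\[
\Gamma=\Gamma_*+d\,\xi+d\,(d\,\xi-1/\omega)^2G_1+(s_0/d+d^2\eta)G_2 .
\]
Let $\Gamma_0$ be the value of $\Gamma$ at $\xi=\eta=0$. Taylor expansion gives, for a complex constant $C_0$,
\[
\log\frac{\Gamma}{\Gamma_0}=d\,\frac{\xi}{\Gamma_*}+d^2\Big(C_0\xi-\frac{\xi^2}{2\Gamma_*^2}+\frac{G_2(0,0,\Lambda_1)}{\Gamma_*}\,\eta+o(1)\Big).
\]
Since $1-i\omega=-\omega\Gamma_*$, the term of order $d$ drops out of (\ref{loc}). Also, $\bar s=s_0(1+O(d))$. The return map is therefore
\begin{equation}\label{ret}
\bar\xi=M_n+k_0\xi-k_1\xi^2+k_2\eta+o(1),\qquad \bar\eta=O(s_0/d^2)=o(1),
\end{equation}
with a real constant $k_0$ and
\[
k_1=\frac{\omega}{2|\Gamma_*|^2}>0,\qquad k_2=-\omega\im G_2(0,0,\Lambda_1)\neq0 .
\]
The integer $n$ selects the branch of $\bar\psi$, and
\[
M_n=e^{2\rho}\big(\omega\rho-2\pi n+\chi(\rho)\big),
\]
where $\chi$ converges and its derivatives tend to zero. For large $n$, let $\rho_n$ be the zero of $M_n$, and write $\rho=\rho_n+e^{-2\rho_n}\mu/\omega$. Then $M_n\to\mu$ in $C^3$ on bounded intervals.

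After fixed affine changes of $\xi$, $\eta$ and $\mu$, the maps (\ref{ret}) thus converge in $C^3$, jointly in $(\xi,\eta,\mu)$, to
\[
(\xi,\eta)\mapsto(\mu-\xi^2+\eta,\,0).
\]
They are embeddings, being transition maps of a flow. By (\ref{loc}), the Jacobian is $|G|^{\Lambda-2}$ times a function tending to a nonzero constant. Its ratio at any two points of a bounded $(\xi,\eta)$ domain tends to one.

\subsection*{The SRB measure}

Take $\mathcal R=[-1.7,1.7]\times[-0.05,0.05]$ and $\mu\in[1.5,1.6]$. The limit map sends $\mathcal R$ into its interior. The map $f_\mu(\xi)=\mu-\xi^2$ has the repelling fixed point $\xi_+=(\sqrt{1+4\mu}-1)/2$. The function
\[
f_\mu^2(0)+\xi_+=\mu-\mu^2+\xi_+
\]
is positive at $1.5$ and negative at $1.6$, and its derivative $1-2\mu+(1+4\mu)^{-1/2}$ is negative. At its zero $\mu_*$ we have $f^3_{\mu_*}(0)=\xi_+$, and this coincidence is broken at nonzero speed. All periodic orbits of $f_{\mu_*}$ are repelling, because a non-repelling real cycle of a quadratic map attracts the critical point.

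For every large $n$, the Wang-Young theorem now gives an SRB measure for a set of $\mu$, and hence of $\Lambda$, of positive measure. Almost every ergodic component is again SRB. The Jacobian is less than one in absolute value, so the second exponent is negative, and the Pugh-Shub theorem applies. The suspension of such a component is supported on a strange attractor, which lies in any prescribed neighbourhood of the loop once $n$ is large. \qed

\section*{S4: Synchronization Near the Set Point}

We prove Lemma \ref{sync}. Let $\pi$ be the left Perron vector of $L$ with $\pi^T\mathbf 1=1$. The projection $\Pi=\mathrm{Id}-\mathbf 1\pi^T$ commutes with $L$. Put $\mathbf u=(\Pi E,\Pi I)$ and $\mathbf v=\Pi W^I$.

Apply the mean value theorem between a state and its synchronous projection, where the vector field is itself synchronous. Within distance $\varrho$ of the chosen equilibrium and parameter point, this gives
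\[
\mathbf u'=M_{11}\mathbf u+M_{12}\mathbf v+O(\varrho)(|\mathbf u|+|\mathbf v|),\qquad
\mathbf v'=\eps\big[M_{21}\mathbf u+O(\varrho)|\mathbf u|\big],
\]
with constant matrices $M_{ij}$. The transverse variational equation along a synchronous solution has the same form.

The eigenvalues of $M_{11}$ are the roots of the $P_r$ with $r\ne1$. Solving the frozen linear equations for their steady state shows that $S=-M_{21}M_{11}^{-1}M_{12}$ has eigenvalues $-c\bar I^2/P_r(0)$. By hypothesis, both matrices are stable. Set $\tilde{\mathbf u}=\mathbf u+M_{11}^{-1}M_{12}\mathbf v$. In norms adapted to $M_{11}$ and $S$, there are constants $m,C>0$ such that, for small $\varrho$ and $\eps$,
\[
|\tilde{\mathbf u}|'\le-m|\tilde{\mathbf u}|+C(\varrho+\eps)|\mathbf v|,\qquad
|\mathbf v|'\le\eps\big(-m|\mathbf v|+C|\tilde{\mathbf u}|\big),
\]
where the primes denote right derivatives. If $4C^2(\varrho+\eps)\le m^2$, then
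\[
V=|\mathbf v|+\frac{2C\eps}{m}|\tilde{\mathbf u}|\qquad\text{satisfies}\qquad V'\le-\frac{m\eps}{2}V .
\]
On a compact invariant set in this neighbourhood, $V$ is bounded for all negative times, so it vanishes. The set is therefore synchronous. The same inequality for the variational equation bounds all transverse Lyapunov exponents by $-m\eps/2$. \qed

\end{document}
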